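\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\given{\:|\:}
\def\L{\mathsf{L}}
\def\H{\mathsf{H}}
\def\U{\mathsf{U}}
\def\B{\mathsf{B}}
\def\E{\mathrm{E}}
\def\Pr{\mathrm{Pr}}
\def\Re{\mathrm{Re}\,}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Cfb}{C_{\mathrm{fb}}}
\newcommand{\Ciid}{C_{\mathrm{iid}}}
\newcommand{\cfb}{c_{\mathrm{fb}}}
\newcommand{\ciid}{c_{\mathrm{iid}}}

\begin{document}

\title{Feedback and Input Memory in a Signal Transduction Channel with a Ligand Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eckford and Thomas proved that neither feedback nor input memory increases the capacity of the two-state ligand-receptor channel. We show that, for transition probabilities in $(0,1)$, both conclusions fail under every active constraint on the mean ligand concentration. Feedback multiplies capacity by less than $2+\alpha_\L/\beta$, where $\alpha_\L$ and $\beta$ are the background binding and unbinding probabilities, and this constant is sharp. In the limit of small time steps we find the constrained capacity without feedback exactly: iid inputs attain it, although feedback still helps. For a general input-independent bound time $T$ of finite mean, iid inputs are optimal in this limit, for all binding rates and budgets, if and only if $\E\sin\omega T\ge0$ for all $\omega>0$. In the same limit, with no background binding, input memory gains at most a factor $1.2984\ldots$, which is also sharp.
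\end{abstract}

\section{Introduction}

A signalling cell has to synthesize the ligand it sends, and ligand that arrives while the receptor is occupied is wasted. How much would the sender gain by knowing when the receptor is free, and how much of that gain can be had by timing alone? If ligand costs nothing, there is no gain: Eckford and Thomas \cite{et13} showed that a two-state receptor has the same capacity with feedback, without feedback, and with iid inputs. We ask how much of this theorem survives a budget on the mean concentration.

Earlier work falls into two groups. The first concerns receptors and related finite-state channels. The theorem of \cite{et13} has been extended to larger input alphabets \cite{te16}, to independent receptors in the limit of small time steps \cite{te16b}, and to multistate receptors with one sensitive transition \cite{et18}. These capacity theorems have no average constraint. They rest on the theory of feedback capacity when the previous output is the state \cite{cb05}. Other such channels for which feedback is useless are found in \cite{paw14,zcw26}, and feedback capacities of some refractory channels in \cite{var26}. The second group concerns the Poisson channel, which is a receptor with instantaneous unbinding. Kabanov \cite{kab78} found its capacity under a peak constraint, and Davis \cite{dav80} under peak and average constraints. Feedback is useless in both cases, though it can help when the dark current is random \cite{frey91}. A peak-limited, sampled photon counter with dead time is treated in \cite{jgwx19}.

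Formulas of Kabanov's type for receptors are named as a goal in \cite{et13}. We obtain the analogue of Davis's formula in the limit of small time steps, characterize the bound-time distributions for which it holds, and find sharp limits on the gains from feedback and, without background binding, from input memory. The method of \cite{et13}, which matches an iid rate to the feedback capacity, cannot give this formula, because feedback now strictly helps. We need a converse that uses the absence of feedback.

Our converse bounds the fraction of time the receptor is occupied. This is related to Ross's conjecture that constant arrival rates minimize loss at a single server with no waiting room \cite{ross78}. Results of that kind are known for exponential service \cite{fr78,sams19}, and Heyman \cite{hey82} disproved the general conjecture.

\section{Models}

{\em Notation.} We write $X^n=[X_1,\ldots,X_n]$, $\ind\{\cdot\}$ for an indicator, and $\imath=\sqrt{-1}$. Logarithms are natural, $\mathcal{H}$ is the binary entropy function, and $\phi(x)=x\log x$ with $\phi(0)=0$.

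\subsection{Physical model}

An unbound receptor (state $\U$) binds at a rate proportional to the ligand concentration. This rate lies between a background value $\lambda_\L\ge0$ and a peak value $\lambda_\H>\lambda_\L$. After each binding, the receptor spends a random time $T>0$ in the bound state $\B$, where it ignores the input. Successive bound times are iid, with finite mean $\mu$. The receiver observes the state.

The two-state receptor of \cite{et13} has exponential $T$. Other distributions arise from multistate receptors in which $\U$ is the only sensitive state and all rates out of $\U$ are proportional to the concentration. In that case $\B$ stands for all the remaining states.

An intermediate concentration acts on the receptor exactly like a random choice between the two extremes with the same mean. We therefore use the input alphabet $\{\L,\H\}$. A budget on the mean concentration is then a bound $\sigma\in(0,1]$ on the frequency of $\H$.

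\subsection{Mathematical model}

Time is discrete, and $Y_0=\U$. If $Y_{i-1}=\U$, then $Y_i=\B$ with probability $\alpha_{X_i}$, where $0\le\alpha_\L<\alpha_\H<1$. A binding at time $i$ gives $Y_i=\cdots=Y_{i+M-1}=\B$ and $Y_{i+M}=\U$, where $M\ge1$ is drawn afresh and independently at each binding. Let
\begin{equation}
S_k=\Pr(M\ge k),\qquad m=\sum_{k\ge1}S_k<\infty,\qquad \hat S(\theta)=\sum_{k\ge1}S_ke^{-\imath k\theta}.
\end{equation}
The channel of \cite{et13}, which we call the {\em two-state channel}, has $S_k=(1-\beta)^{k-1}$ and $m=1/\beta$.

An input is {\em admissible} if $\frac1n\sum_{i=1}^n\Pr(X_i=\H)\le\sigma$. As in \cite{et13}, capacities are defined by information rates. With $I(X^n\to Y^n)=\sum_iI(X^i;Y_i\given Y^{i-1})$, let
\begin{equation}
\Cfb(\sigma)=\limsup_{n\to\infty}\frac1n\max I(X^n\to Y^n),
\end{equation}
where the maximum is over admissible inputs in which $X_i$ may depend on $(X^{i-1},Y^{i-1})$. Restricting the maximum to inputs without feedback gives $C(\sigma)$, and restricting it to iid inputs gives $\Ciid(\sigma)$. Without feedback, $I(X^n\to Y^n)=I(X^n;Y^n)$ \cite{mas90}.

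For $p\in[0,1]$, let $\alpha(p)=p\alpha_\H+(1-p)\alpha_\L$, and let
\begin{gather}
J(p)=\mathcal{H}(\alpha(p))-p\mathcal{H}(\alpha_\H)-(1-p)\mathcal{H}(\alpha_\L),\\
D(p)=1+m\alpha(p),\qquad R(p)=\frac{J(p)}{D(p)},\qquad F(p)=1-\frac1{D(p)}.
\end{gather}
For iid inputs with $\Pr(X_i=\H)=p$, $R(p)$ is the information rate and $F(p)$ is the fraction of time bound (see Lemma \ref{lem:rate}). The function $F$ is strictly increasing. Since $J-tD$ is strictly concave for every $t$, the function $R$ increases strictly up to a unique maximizer $p^*\in(0,1)$ and then decreases strictly. The budget is {\em active} if $\sigma<p^*$.

Following \cite{te16,et18}, we treat continuous time as a limit of small time steps $\tau$. Given the physical model, set
\begin{equation}
\label{eq:disc}
M=\lceil T/\tau\rceil,\qquad \alpha_\L=\lambda_\L\mu/m,\qquad \alpha_\H=\lambda_\H\mu/m.
\end{equation}
Since $\mu\le m\tau\le\mu+\tau$, we have $\alpha(p)/\tau\to\lambda(p):=p\lambda_\H+(1-p)\lambda_\L$ as $\tau\to0$. The functions $D(p)=1+\mu\lambda(p)$ and $F(p)$ do not depend on $\tau$. Exponential $T$ gives the two-state channel.

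From $\mathcal{H}(x)=x-\phi(x)+O(x^2)$ we get, uniformly in $p$,
\begin{equation}
\label{eq:r}
\frac{R(p)}{\tau}\to r(p):=\frac{p\phi(\lambda_\H)+(1-p)\phi(\lambda_\L)-\phi(\lambda(p))}{1+\mu\lambda(p)}.
\end{equation}
Like $R$, the function $r$ increases strictly up to a unique maximizer, which we call $p^\circ$. Let $\ciid$ and $\cfb$ be the limits of $\Ciid/\tau$ and $\Cfb/\tau$, which exist by Lemma \ref{lem:fb}. Let $\underline c$ and $\overline c$ be the lower and upper limits of $C/\tau$.

\section{Capacity under a ligand budget}

We have three main results. The first says that both equalities in $\Cfb=C=\Ciid$ fail as soon as the budget is active, and gives the largest possible gain from feedback.

\begin{theorem}
\label{thm:strict}
For the two-state channel with $0<\alpha_\L<\alpha_\H<1$ and $0<\beta<1$, and for every $0<\sigma<p^*$,
\begin{equation}
\Ciid(\sigma)<C(\sigma)<\Cfb(\sigma)<\Big(2+\frac{\alpha_\L}{\beta}\Big)\Ciid(\sigma).
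\end{equation}
For each $\rho>0$, the supremum of $\Cfb(\sigma)/C(\sigma)$ over these channels and budgets, subject to $\alpha_\L/\beta=\rho$, is $2+\rho$.
\end{theorem}

The second says exactly when iid inputs become optimal again as $\tau\to0$. Let
\begin{equation}
G(\omega)=\E\int_0^Te^{-\imath\omega t}\,dt,\qquad\text{so that}\qquad \Re G(\omega)=\frac{\E\sin\omega T}{\omega}\quad(\omega\ne0).
\end{equation}

\begin{theorem}
\label{thm:criterion}
Let $T>0$ have finite mean. The formula
\begin{equation}
\label{eq:davis}
\underline c(\sigma)=\overline c(\sigma)=\ciid(\sigma)=\max_{p\le\sigma}r(p)
\end{equation}
holds for all $0\le\lambda_\L<\lambda_\H$ and all $\sigma\in(0,1]$ if and only if
\begin{equation}
\label{eq:sine}
\E\sin\omega T\ge0\quad\text{for all }\omega>0.
\end{equation}
Moreover, $\underline c(\sigma)>\ciid(\sigma)$ whenever $0<\sigma<p^\circ$ and, for some $\omega>0$,
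\begin{equation}
\label{eq:resonance}
\Re G(\omega)+\lambda(\sigma)|G(\omega)|^2<0.
\end{equation}
\end{theorem}

The third says how much input memory can gain when (\ref{eq:sine}) fails.

\begin{theorem}
\label{thm:memory}
Let $\lambda_\L=0$ and $s=\mu\lambda_\H\sigma$. For every $T>0$ of mean $\mu$,
\begin{equation}
\label{eq:gamma}
\overline c(\sigma)\le\Gamma(s)\,\ciid(\sigma),\qquad \Gamma(s)=(1-e^{-s})(1+1/s).
\end{equation}
If $T$ is constant and $\lambda_\H\to\infty$ with $\mu$ and $s$ fixed, then
\begin{equation}
\label{eq:three}
\ciid\sim\frac{s}{1+s}\,\frac{\log\lambda_\H}{\mu},\qquad
\underline c\sim\overline c\sim(1-e^{-s})\frac{\log\lambda_\H}{\mu},\qquad
\cfb\sim\min(s,1)\frac{\log\lambda_\H}{\mu}.
\end{equation}
Hence $\Gamma(s)$ is best possible for every $s>0$, and the supremum of the gain is $\max_s\Gamma(s)=1.2984\ldots$.
\end{theorem}

Our approach is to compare the frequency of $\H$ that the sender pays for with the frequency of $\H$ that the unbound receptor sees. The second frequency bounds the information rate. We determine how far it can exceed the first, with feedback and without. Two further lemmas, needed for the strict inequalities, are in the appendix.

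Fix $n$ and any input, with or without feedback. Let
\begin{equation}
u_i=\Pr(Y_{i-1}=\U),\qquad f_i=\Pr(Y_{i-1}=\U,Y_i=\B),\qquad \hat p_i=\Pr(X_i=\H\given Y^{i-1}),
\end{equation}
and let $\bar u$ and $\bar f$ be the averages of $u_i$ and $f_i$ over $1\le i\le n$. Let $P$ be distributed as $\hat p_i$ when $i$ is chosen uniformly and we condition on $Y_{i-1}=\U$. Then $q=\E P$ is the frequency of $\H$ seen by the unbound receptor.

We also use the bilinear form and error term
\begin{equation}
\Lambda(v,w)=\sum_{1\le j<i\le n}S_{i-j}v_iw_j,\qquad e_n=\frac1n\sum_{l=0}^{n-1}\sum_{k>l}S_k.
\end{equation}
Since $m<\infty$, we have $e_n\to0$. If all $|v_i|\le1$, and $1$ denotes the all-one vector, then
\begin{equation}
\label{eq:edge}
\Big|\Lambda(1,v)-m\sum_iv_i\Big|\le ne_n,\qquad \Big|\Lambda(v,1)-m\sum_iv_i\Big|\le ne_n.
\end{equation}

\begin{lemma}
\label{lem:rate}
For every input, $\bar f=\alpha(q)\bar u$ and $1\le\bar uD(q)\le1+e_n$. Further,
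\begin{equation}
\label{eq:rate}
\frac1nI(X^n\to Y^n)=\frac1n\sum_{i=1}^n\E\big[\ind\{Y_{i-1}=\U\}J(\hat p_i)\big]=\bar u\,\E J(P)\le(1+e_n)R(q).
\end{equation}
\end{lemma}

\begin{IEEEproof}
The first claim follows from $f_i=\E[\ind\{Y_{i-1}=\U\}\alpha(\hat p_i)]$, since $\alpha$ is affine. Splitting the event $Y_{i-1}=\B$ according to the time of the last binding gives
\begin{equation}
\label{eq:balance}
u_i=1-\sum_{k=1}^{i-1}S_kf_{i-k}.
\end{equation}
Thus $1-\bar u=\Lambda(1,f)/n$, which lies between $m\bar f-e_n$ and $m\bar f$. This is the second claim.

Given an output history that ends in $\B$, the output $Y_i$ is independent of $X^i$. Given a history that ends in $\U$, it is the output of a binary channel with input probability $\hat p_i$ and mutual information $J(\hat p_i)$. This proves the equalities in (\ref{eq:rate}), and Jensen's inequality gives the rest.
\end{IEEEproof}

With feedback, the sender pays only while the receptor is unbound.

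\begin{lemma}
\label{lem:fb}
For $0<\sigma\le1$,
\begin{equation}
\label{eq:fb}
\Ciid(\sigma)=\max_{p\le\sigma}R(p),\qquad \Cfb(\sigma)=\max\{R(q):q\le\sigma D(q)\},
\end{equation}
and $\Cfb(\sigma)<(2+m\alpha_\L)\Ciid(\sigma)$. The second maximum is attained at a unique point $q_\sigma$, and $q_\sigma>\sigma$ if $\sigma<p^*$. Replacing $R$ by $r$ in (\ref{eq:fb}) gives $\ciid$ and $\cfb$.
\end{lemma}

\begin{IEEEproof}
For iid inputs $P=p$, so Lemma \ref{lem:rate} gives the first formula. Every admissible input has $\sigma\ge\bar uq\ge q/D(q)$, which gives the upper bound on $\Cfb$.

Conversely, send $\H$ with probability $q$ after $\U$, and send $\L$ after $\B$. The rate tends to $R(q)$. If $q<\sigma D(q)$, this input is admissible for large $n$. Since $q/D(q)$ is strictly increasing, the set $\{q\le\sigma D(q)\}$ is an interval starting at $0$, and the formula follows by continuity. The shape of $R$ makes the maximizer unique. If $\sigma<p^*$, the interval extends past $\sigma$ because $D(\sigma)>1$, so $q_\sigma>\sigma$.

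Now put $q=q_\sigma$ and $p=q/D(q)\le\min(q,\sigma)$. Since $J$ is concave and $J(0)=0$,
\begin{equation}
R(q)=p\,\frac{J(q)}{q}\le J(p)=D(p)R(p)\le D(p)\Ciid(\sigma).
\end{equation}
Here $D(p)=1+m\alpha_\L+m(\alpha_\H-\alpha_\L)q/D(q)<2+m\alpha_\L$. The last claim follows from (\ref{eq:r}), since $D$ does not depend on $\tau$.
\end{IEEEproof}

For $\sigma\ge p^*$, both maxima in (\ref{eq:fb}) equal $R(p^*)$, in agreement with \cite{et13}. We turn to the converse without feedback. Let
\begin{equation}
\kappa=\max_\theta\big(-\Re\hat S(\theta)\big).
\end{equation}
This is nonnegative, because $\hat S$ has mean zero.

\begin{lemma}
\label{lem:converse}
We have $C(\sigma)\le\max\{R(q):F(q)\le\min(F_1,F_2)\}$, where
\begin{equation}
F_1=(1+\kappa\alpha_\H)F(\sigma),\qquad F_2=1-\exp\Big(-\frac{m\alpha(\sigma)}{1-\alpha_\H}\Big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
By Lemma \ref{lem:rate} and continuity, it suffices to show that $F(q)\le\min(F_1,F_2)+o(1)$ as $n\to\infty$, uniformly over admissible inputs without feedback. For such an input, let
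\begin{equation}
a_i=\alpha_{X_i},\qquad \tilde u_i=\Pr(Y_{i-1}=\U\given X^n),\qquad \tilde f_i=a_i\tilde u_i.
\end{equation}
Since there is no feedback, conditioning on $X^n$ is the same as applying a deterministic input. Hence (\ref{eq:balance}) holds for $\tilde u$ and $\tilde f$. Write $\langle\cdot\rangle$ for the expectation of the average over $i$. Then $\langle\tilde u\rangle=\bar u$, $\langle\tilde f\rangle=\bar f$ and $\langle a\rangle\le\alpha(\sigma)$.

By the Cauchy--Schwarz inequality and (\ref{eq:balance}),
\begin{equation}
\label{eq:cs}
\bar f^{\,2}\le\langle a\rangle\langle a\tilde u^2\rangle\le\alpha(\sigma)\langle\tilde f\tilde u\rangle
=\alpha(\sigma)\Big(\bar f-\frac1n\E\Lambda(\tilde f,\tilde f)\Big).
\end{equation}
Put $d_i=\tilde f_i-\bar f$. Then $|d_i|\le1$, $\langle d\rangle=0$, and $\langle d^2\rangle\le\langle\tilde f^2\rangle\le\alpha_\H\bar f$. By Parseval's identity,
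\begin{equation}
\Lambda(d,d)=\frac1{2\pi}\int_{-\pi}^{\pi}\Re\hat S(\theta)\,\Big|\sum_{j=1}^nd_je^{-\imath j\theta}\Big|^2d\theta\ge-\kappa\sum_jd_j^2.
\end{equation}
Expanding $\Lambda(\tilde f,\tilde f)$, and applying (\ref{eq:edge}) to the other three terms, gives
\begin{equation}
\frac1n\E\Lambda(\tilde f,\tilde f)\ge m\bar f^{\,2}-\kappa\alpha_\H\bar f-3e_n.
\end{equation}
Substituting in (\ref{eq:cs}), we get $D(\sigma)\bar f^{\,2}\le(1+\kappa\alpha_\H)\alpha(\sigma)\bar f+3e_n$. Therefore $m\bar f\le F_1+m\sqrt{3e_n}$. By Lemma \ref{lem:rate}, $m\bar f=m\alpha(q)\bar u\ge F(q)$, which proves the first bound.

For the second bound we use the familiar comparison of a loss system with an infinite-server queue. Given $X^n$, let a binding attempt occur at each time $j$ with probability $a_j$, and let it carry a length $M_j$ distributed as $M$, all independently. An attempt succeeds if the receptor is unbound. If no attempt at a time $j<i$ has $M_j\ge i-j$, then $Y_{i-1}=\U$. Using $\log(1-x)\ge-x/(1-x)$,
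\begin{equation}
\label{eq:free}
\tilde u_i\ge\prod_{k=1}^{i-1}(1-S_ka_{i-k})\ge\exp\Big(-\frac1{1-\alpha_\H}\sum_{k=1}^{i-1}S_ka_{i-k}\Big).
\end{equation}
Jensen's inequality now gives $\bar u\ge1-F_2$. By Lemma \ref{lem:rate}, $1-F(q)\ge\bar u/(1+e_n)$.
\end{IEEEproof}

We can now prove the theorems. We start with Theorem \ref{thm:criterion}, since the sharpness claim in Theorem \ref{thm:strict} depends on it.

\begin{IEEEproof}[Proof of Theorem \ref{thm:criterion}]
Under (\ref{eq:disc}),
\begin{equation}
\tau\hat S(\omega\tau)=\E\sum_{k=1}^M\tau e^{-\imath k\omega\tau}=\E\int_0^{M\tau}e^{-\imath\omega\tau\lceil t/\tau\rceil}\,dt.
\end{equation}
Comparing the integral with $G$, and summing the geometric series, we find for $|\omega\tau|\le\pi$ that
\begin{equation}
\label{eq:fourier}
|\tau\hat S(\omega\tau)-G(\omega)|\le\tau(1+\mu|\omega|),\qquad |\tau\hat S(\omega\tau)|\le\pi/|\omega|.
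\end{equation}

Suppose (\ref{eq:sine}) holds, so that $\Re G\ge0$ everywhere. Use the first estimate for $|\omega|\le\tau^{-1/2}$ and the second otherwise. This gives $\kappa\tau=O(\sqrt\tau)$, so $\kappa\alpha_\H\to0$ and $F_1\to F(\sigma)$. Since $F$ is strictly increasing and independent of $\tau$, Lemma \ref{lem:converse} and (\ref{eq:r}) give $\overline c(\sigma)\le\max_{p\le\sigma}r(p)$. Together with $C\ge\Ciid$, this proves (\ref{eq:davis}).

Next suppose that $0<\sigma<p^\circ$ and that (\ref{eq:resonance}) holds. Put $\zeta=\lambda(\sigma)G(\omega)$, and define $b>0$ by $\Re\zeta+|\zeta|^2=-2b$. We apply Lemma \ref{lem:modulation} of the appendix with $\theta=\omega\tau$. In its notation, $a\hat S(\theta)\to\zeta$ by (\ref{eq:fourier}). For $t_0>0$ and $j>j_0:=\lceil t_0/\tau\rceil+1$,
\begin{equation}
|z_j-a\hat S(\theta)|\le a\,\E(M-j+1)^+\le\lambda_\H\,\E(T-t_0)^+.
\end{equation}
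Fix $t_0$ large enough that $\Re z_j+|z_j|^2\le-b$ for all $j>j_0$ and all small $\tau$.

The bound $Z$ in Lemma \ref{lem:modulation} can be chosen independently of small $\tau$, and hence so can $\gamma$ and $K$. Also $\chi=O(\tau)$ and $j_0\chi=O(1)$. Dividing (\ref{eq:gain}) by $\tau$ and letting $\tau\to0$ gives
\begin{equation}
\underline c(\sigma)\ge r(\sigma)+\frac{\gamma\epsilon}{2}\big(r(p^\circ)-r(\sigma)\big)-K'\epsilon^2,
\end{equation}
where $K'$ does not depend on $\epsilon$. For small $\epsilon$, this exceeds $r(\sigma)=\ciid(\sigma)$.

If (\ref{eq:sine}) fails, then $\Re G(\omega)<0$ for some $\omega>0$. In that case (\ref{eq:resonance}) holds for $\lambda_\L=0$ and all small $\sigma$, so (\ref{eq:davis}) fails.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:strict}]
For the first inequality, apply Lemma \ref{lem:modulation} with $\theta=\pi$. Then $z_j\to-\alpha(\sigma)/(2-\beta)\in(-1,0)$, so its hypothesis holds for some $b$ and $j_0$. Since $R(p^*)>R(\sigma)=\Ciid(\sigma)$, a small $\epsilon$ gives $C(\sigma)>\Ciid(\sigma)$. The third inequality is in Lemma \ref{lem:fb}.

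For the second, suppose that admissible inputs without feedback, of lengths tending to infinity, have rates tending to $R(q_\sigma)$. Pass to a subsequence on which $P$ converges in distribution to some $P_\infty$, with mean $q_\infty$. As in Lemma \ref{lem:fb}, $q_\infty\le\sigma D(q_\infty)$. By Lemma \ref{lem:rate},
\begin{equation}
R(q_\sigma)=\frac{\E J(P_\infty)}{D(q_\infty)}\le R(q_\infty)\le R(q_\sigma).
\end{equation}
Uniqueness of $q_\sigma$ and strict concavity of $J$ force $P_\infty=q_\sigma$ almost surely. Thus $\E|P-q_\sigma|\to0$.

Apply Lemma \ref{lem:hidden} of the appendix with $p=q_\sigma$, and average over $i$. Letting $n\to\infty$ and then $\ell\to\infty$ shows that $\frac1n\sum_i\Pr(X_i=\H)\to q_\sigma$. Since $q_\sigma>\sigma$, this contradicts admissibility.

It remains to prove sharpness. Take $\mu=1$, $\lambda_\L=\rho$ and $\lambda_\H=\rho+A$. For fixed $\rho\ge0$ and $A\to\infty$, (\ref{eq:r}) gives
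\begin{equation}
\label{eq:peak}
r(y/A)=\frac{y}{1+\rho+y}\log A+O(1),
\end{equation}
uniformly for bounded $y\ge0$. Let $T$ be exponential. Then (\ref{eq:disc}) is a two-state channel with $\alpha_\L/\beta=\rho$, and (\ref{eq:sine}) holds because $\E\sin\omega T=\omega/(1+\omega^2)$.

Take $\sigma=1/A$. By Theorem \ref{thm:criterion} and (\ref{eq:peak}), $\overline c(\sigma)=(\log A)/(2+\rho)+O(1)$. With feedback, $q=y/A$ satisfies $q\le\sigma D(q)$ for every $y\le A$. Hence $\cfb(\sigma)\ge(1-o(1))\log A$. Choosing $A$ large and then $\tau$ small brings $\Cfb/C$ arbitrarily close to $2+\rho$. These budgets are active, since otherwise the ratio would be $1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:memory}]
Choose the unit of time so that $\mu=1$, and write $A=\lambda_\H$, so that $\sigma=s/A$. Since $\lambda_\L=0$,
\begin{equation}
\label{eq:product}
r(q)=F(q)\log(1/q),\qquad F(q)=\frac{Aq}{1+Aq}.
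\end{equation}
As $\tau\to0$, $F_2\to1-e^{-s}$. Lemma \ref{lem:converse} therefore gives $\overline c(\sigma)\le r(q)$ for some $q$ with $F(q)\le1-e^{-s}$. If $q\ge\sigma$, then $r(q)\le(1-e^{-s})\log(1/\sigma)=\Gamma(s)r(\sigma)$. If $q\le\sigma$, then $r(q)\le\ciid(\sigma)$, and $\Gamma(s)\ge1$ because $e^s\ge1+s$. This proves (\ref{eq:gamma}).

The asymptotic form of $\ciid$ follows from (\ref{eq:peak}) with $\rho=0$. The feedback constraint $q\le\sigma D(q)$ reads $F(q)\le s$. Thus (\ref{eq:peak}) gives the lower bound on $\cfb$ in (\ref{eq:three}). Splitting at $q=\sigma$ in (\ref{eq:product}), as above, gives the upper bound.

Now let $T=1$, so that $M=m$ is constant. We use short pulses separated by guard times. Fix $\eta\in(0,1)$, let $A>s/\eta$, and put $p=\sigma/\eta$ and $\ell=\lceil\eta/\tau\rceil$. In each period of $\ell+m$ steps, send $\ell$ independent symbols that equal $\H$ with probability $p$, followed by $m$ symbols $\L$. The long-run frequency of $\H$ tends to $\sigma/(1+\eta)$ as $\tau\to0$, so this input is admissible for small $\tau$ and large $n$.

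Since $\alpha_\L=0$, each period starts in state $\U$. The inputs are independent, so $\hat p_i=p$ during a pulse. By (\ref{eq:rate}), the information per period is
\begin{equation}
\sum_{i=1}^{\ell}u_iJ(p)=\frac{J(p)}{\alpha(p)}\sum_{i=1}^{\ell}f_i\ge\frac{J(p)}{\alpha(p)}\big(1-(1-\alpha(p))^{\ell}\big).
\end{equation}
As $\tau\to0$, we have $J(p)/\alpha(p)\to\log(1/p)$ and $\ell\alpha(p)\to s$. Therefore
\begin{equation}
\underline c(\sigma)\ge\frac{1-e^{-s}}{1+\eta}\log\frac{\eta A}{s}.
\end{equation}
Let $A\to\infty$ and then $\eta\to0$. The matching upper bound is (\ref{eq:gamma}). Differentiation shows that $\Gamma$ is largest at the positive root $s\approx1.7933$ of $e^s=1+s+s^2$, where $\Gamma=1.2984\ldots$.
\end{IEEEproof}

Since $\cfb$ and $\ciid$ depend on $T$ only through $\mu$, Theorem \ref{thm:memory} also gives a lower bound on the value of feedback for {\em every} bound-time distribution. With $\lambda_\L=0$ and $s=1$,
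\begin{equation}
\liminf_{\lambda_\H\to\infty}\frac{\cfb}{\overline c}\ge\frac{e}{e-1}.
\end{equation}
Equality holds for constant $T$, while the limit is $2$ for every $T$ that satisfies (\ref{eq:sine}).

Finally, we apply Theorem \ref{thm:criterion} to some standard receptors.
\begin{itemize}
\item {\em Two states.} With off-rate $k_-=1/\mu$, the small-step capacity without feedback is
\begin{equation}
\max_{p\le\sigma}\ \frac{k_-}{k_-+\lambda(p)}\big[p\phi(\lambda_\H)+(1-p)\phi(\lambda_\L)-\phi(\lambda(p))\big].
\end{equation}
It is strictly less than $\cfb(\sigma)$ for $0<\sigma<p^\circ$. Letting $k_-\to\infty$ recovers the formula of Davis \cite{dav80}.

\item {\em Detailed balance.} Consider a finite-state receptor of the kind in Section II-A that satisfies detailed balance with equilibrium distribution $\pi$. Then $T$ is a mixture of exponentials \cite{kk87}, so (\ref{eq:davis}) holds. Indeed, let $\mathbf{Q}$ be the generator restricted to the bound states, and let $v$ be the vector of return rates to $\U$. The density of $T$ is proportional to $\sum_k\pi_kv_k(e^{t\mathbf{Q}}v)_k$, and $\mathbf{Q}$ is self-adjoint with respect to $\pi$.

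\item {\em Irreversible cycles.} If $T$ is a sum of $h$ independent exponentials with rates $k_1,\ldots,k_h$, then $\E e^{\imath\omega T}$ has argument $\sum_j\arctan(\omega/k_j)$, which ranges over $(0,h\pi/2)$. So (\ref{eq:sine}) holds exactly when $h\le2$. Formula (\ref{eq:davis}) thus covers the three-state channelrhodopsin cycle of \cite{et18}, with its state observed. It fails for every irreversible cycle with four or more states when $\lambda_\L=0$ and $\sigma$ is small.

\item {\em Fixed dead time.} If $T=\mu$, then $\Re(1/G(\omega))=(\omega/2)\cot(\omega\mu/2)$, which tends to $-\infty$ as $\omega\mu\uparrow2\pi$. Thus (\ref{eq:resonance}) can always be met, and iid inputs are suboptimal for every $0<\sigma<p^\circ$.
\end{itemize}
We have not found the exact value of $C(\sigma)$ for an active budget at a fixed time step, nor a general formula for its limit when (\ref{eq:sine}) fails.

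\appendix

The first lemma shows that, without feedback, the sender cannot present a steady frequency of $\H$ to the unbound two-state receptor while paying for a different one.

\begin{lemma}
\label{lem:hidden}
Consider the two-state channel with $0<\alpha_\L<\alpha_\H<1$ and $0<\beta<1$. For each $\ell\ge2$ there is a constant $K_\ell$, depending only on $\ell$ and the channel, such that for every input without feedback, every $p\in[0,1]$ and every $\ell<i\le n$,
\begin{equation}
|\Pr(X_i=\H)-p|\le K_\ell\,\E\big[\ind\{Y_{i-1}=\U\}\,|\hat p_i-p|\big]+(1-\alpha_\L)^{\ell-2}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\xi=\ind\{X_i=\H\}-p$, and let $\eta$ be the expectation on the right. If an event $\mathcal{E}$ is determined by $Y^{i-1}$ and implies $Y_{i-1}=\U$, then $|\E[\xi\ind\{\mathcal{E}\}]|\le\eta$.

Fix $j$ with $i-\ell\le j\le i-2$, and let $\mathcal{W}=\{j+2,\ldots,i-1\}$, which may be empty. Paths $y_j,\ldots,y_{i-1}$ from $\B$ to $\U$ correspond bijectively to subsets $\mathcal{A}\subseteq\mathcal{W}$, through $\mathcal{A}=\{k\in\mathcal{W}:y_{k-1}=\U\}$. Let $w_{\mathcal{A}}(X)$ be the probability of this path given $Y_j=\B$ and $X^n$. By the preceding paragraph,
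\begin{equation}
\label{eq:test}
\big|\E[\xi\,\ind\{Y_j=\B\}\,w_{\mathcal{A}}(X)]\big|\le\eta.
\end{equation}

Since there is no feedback and $0<\beta<1$, $w_{\mathcal{A}}$ is a positive constant times a product, over $k\in\mathcal{A}$, of factors $\alpha_{X_k}$ or $1-\alpha_{X_k}$. Regard it as a multilinear polynomial in the variables $\ind\{X_k=\H\}$. All its monomials are indexed by subsets of $\mathcal{A}$. The monomial indexed by $\mathcal{A}$ itself has a nonzero coefficient, because $\alpha_\L\ne\alpha_\H$. By triangularity, the $w_{\mathcal{A}}$ form a basis for the functions of $(X_k)_{k\in\mathcal{W}}$.

Let $\mathcal{E}_j$ be the event that $j$ is the last time, up to $i-2$, at which the state is $\B$. Its probability given $Y_j=\B$ and $X^n$ is $1$ if $j=i-2$, and $\beta\prod_{k=j+2}^{i-2}(1-\alpha_{X_k})$ otherwise. Expand this function in the basis and apply (\ref{eq:test}). This bounds $|\E[\xi\ind\{\mathcal{E}_j\}]|$ by $\eta$ times a constant that depends only on $i-j$ and the channel.

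The events $\mathcal{E}_j$ are disjoint. If none occurs, then $Y_{i-\ell}=\cdots=Y_{i-2}=\U$, which has probability at most $(1-\alpha_\L)^{\ell-2}$. Summing over $j$ and using $|\xi|\le1$ proves the lemma.
\end{IEEEproof}

The second lemma constructs an input that beats iid inputs. We modulate a small random fraction $\epsilon$ of the blocks, in a way that leaves every $u_i$ and $f_i$ unchanged. The ligand saved is of order $\epsilon$, while the information lost is of order $\epsilon^2$. Mixing in a rare alternative is the idea behind the usual Kuhn--Tucker conditions for capacity. Here we also need constants that remain controlled as $\tau\to0$.

\begin{lemma}
\label{lem:modulation}
Let $0<\sigma<1$ and $\theta\in\mathbb{R}$, and put
\begin{equation}
a=\alpha(\sigma),\qquad \Delta=\alpha_\H-\alpha_\L,\qquad \chi=\frac{\Delta^2}{a(1-a)},\qquad z_j=a\sum_{k=1}^{j-1}S_ke^{-\imath k\theta}.
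\end{equation}
Let $Z$ be an upper bound for $m\alpha_\H$, $a/\Delta$ and $1/(1-\alpha_\H)$. Suppose that, for some $b>0$ and some integer $j_0\ge1$,
\begin{equation}
\Re z_j+|z_j|^2\le-b\quad\text{for all }j>j_0.
\end{equation}
Then there are $\gamma\in(0,1)$ and an integer $K$, depending only on $b$, $\sigma$ and $Z$, such that for $0<\epsilon\le1/2$,
\begin{equation}
\label{eq:gain}
C(\sigma)\ge R(\sigma)+\frac{\gamma\epsilon}{2}\big(R(p^*)-R(\sigma)\big)-2\chi e^{Kj_0\chi}\epsilon^2.
\end{equation}
\end{lemma}

\begin{IEEEproof}
{\em The input.} Let $u_i^0$ be the value of $u_i$ under iid inputs with parameter $\sigma$. By (\ref{eq:free}), $e^{-Z^2}\le u_i^0\le1$. Divide time into blocks of length $N=Kj_0$, and write $j\in\{1,\ldots,N\}$ for the position of time $i$ in its block.

Each block independently receives a mode. With probability $1-\epsilon$ it is {\em plain}. With probability $\epsilon$ it is {\em modulated}, with a phase $\Phi$ uniform on $\{0,\pi/2,\pi,3\pi/2\}$. Given the modes, the inputs are independent, with $\Pr(X_i=\H)=p_i$. In a plain block, $p_i=\sigma$. In a modulated block, let
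\begin{equation}
g_j=\cos(j\theta+\Phi),\qquad h_j=a\sum_{k=1}^{j-1}S_kg_{j-k}=\Re\big(z_je^{\imath(j\theta+\Phi)}\big),
\end{equation}
and set
\begin{equation}
\label{eq:pi}
p_i=\sigma+\frac a\Delta\cdot\frac{\delta(g_j+h_j)}{u_i^0-\delta h_j},
\qquad\text{so that}\qquad
\alpha(p_i)=a\,\frac{u_i^0+\delta g_j}{u_i^0-\delta h_j}.
\end{equation}
Since $|h_j|\le|z_j|\le Z$, we have $p_i\in[0,1]$ for all $\delta>0$ below a threshold that depends only on $\sigma$ and $Z$.

{\em The receptor statistics.} We claim that
\begin{equation}
\label{eq:same}
u_i=u_i^0\quad\text{and}\quad f_i=au_i^0\quad\text{for all }i.
\end{equation}
Suppose this holds before a given block, and condition on the mode of that block only. Earlier probabilities are unaffected, and (\ref{eq:balance}) still holds. Within the block, $X_i$ is now independent of $Y^{i-1}$, so $f_i=\alpha(p_i)u_i$.

For a plain block, induction on $j$ gives the values in (\ref{eq:same}). For a modulated block, induction on $j$ with (\ref{eq:balance}) and (\ref{eq:pi}) gives the conditional values
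\begin{equation}
u_i=u_i^0-\delta h_j,\qquad f_i=a(u_i^0+\delta g_j).
\end{equation}
Both $g_j$ and $h_j$ average to zero over $\Phi$. This proves (\ref{eq:same}) for the block, and hence for all $i$.

{\em The ligand saved.} Replacing $\Phi$ by $\Phi+\pi$ changes the signs of $g_j$ and $h_j$. Also, $\E_\Phi[g_jh_j]=\frac12\Re z_j$ and $\E_\Phi[h_j^2]=\frac12|z_j|^2$. Thus, in a modulated block,
\begin{equation}
\label{eq:saving}
\E_\Phi[p_i-\sigma]
=\frac{a\delta^2}{\Delta}\,\E_\Phi\frac{(g_j+h_j)h_j}{(u_i^0)^2-\delta^2h_j^2}
=\frac{a\delta^2}{\Delta}\Big[\frac{\Re z_j+|z_j|^2}{2(u_i^0)^2}+O(\delta^2)\Big],
\end{equation}
where the implied constant depends only on $Z$. The average of the leading term in brackets over a block is at most
\begin{equation}
-\frac b2\Big(1-\frac1K\Big)+\frac{(Z+Z^2)e^{2Z^2}}{2K}.
\end{equation}
Choose $K$ so that this is at most $-b/4$. Then choose $\delta$ so small that the $O(\delta^2)$ term is at most $b/8$ and $\gamma:=\sigma\delta^2b/8<1$. Since $a/\Delta\ge\sigma$, the expected frequency of $\H$ is at most $\sigma-\gamma$ in a modulated block. Averaged over modes, it is at most $\sigma-\gamma\epsilon$ in every block.

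{\em The information lost.} Let $V_i$ be the probability, given $Y^{i-1}$, that the block containing $i$ is modulated. Since $\hat p_i=\E[p_i\given Y^{i-1}]$, we have $|\hat p_i-\sigma|\le V_i$.

Let $\E_0$ denote expectation given that this block is plain. Let $W_\Phi$ be the likelihood ratio of $Y^{i-1}$ under phase $\Phi$ against the plain mode, and let $W$ be its average over the four phases. Only steps of the current block that start in $\U$ contribute to $W_\Phi$. Given the past, each such factor has second moment
\begin{equation}
1+\frac{(\alpha(p_k)-a)^2}{a(1-a)}\le1+\chi
\end{equation}
under $\E_0$, where $k$ is the time of the step. Hence $\E_0W_\Phi^2\le e^{N\chi}$, and by convexity $\E_0W^2\le e^{N\chi}$. Bayes' rule gives $V_i=\epsilon W/(1-\epsilon+\epsilon W)$, so
\begin{equation}
\label{eq:posterior}
\E V_i^2=\E_0\frac{\epsilon^2W^2}{1-\epsilon+\epsilon W}\le2\epsilon^2e^{N\chi}.
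\end{equation}

For $x\in[0,1]$, the difference $J(\sigma)+J'(\sigma)(x-\sigma)-J(x)$ is the relative entropy between Bernoulli distributions with parameters $\alpha(x)$ and $a$. It is at most their chi-square divergence, which is $\chi(x-\sigma)^2$. By (\ref{eq:same}),
\begin{equation}
\E\big[\ind\{Y_{i-1}=\U\}(\hat p_i-\sigma)\big]=(f_i-au_i)/\Delta=0.
\end{equation}
Combining these facts with (\ref{eq:posterior}),
\begin{equation}
\E\big[\ind\{Y_{i-1}=\U\}J(\hat p_i)\big]\ge u_i^0J(\sigma)-2\chi e^{N\chi}\epsilon^2.
\end{equation}
By Lemma \ref{lem:rate}, the information rate of this input is asymptotically at least $R(\sigma)-2\chi e^{N\chi}\epsilon^2$.

{\em Spending the savings.} Put $t=\gamma\epsilon/2\le1/4$. Use the input above for the first $n'=\lfloor(1-t)n\rfloor$ steps, and iid inputs with parameter $p^*$ afterwards. The frequency of $\H$ is asymptotically at most
\begin{equation}
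(1-t)(\sigma-2t)+tp^*\le\sigma-t/2,
\end{equation}
so this input is admissible for large $n$.

Summing (\ref{eq:balance}) up to $n$ and up to $n'$, and subtracting, gives $\sum_{i>n'}(u_i+mf_i)=n-n'+o(n)$. In this range $f_i=\alpha(p^*)u_i$ and $\hat p_i=p^*$. By (\ref{eq:rate}), the final segment therefore contributes $tnR(p^*)+o(n)$ to the information. Adding the contributions of the two segments proves (\ref{eq:gain}).
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{et13} A. W. Eckford and P. J. Thomas, ``Capacity of a simple intercellular signal transduction channel,'' in {\em Proc. IEEE ISIT}, pp. 1834--1838, 2013. arXiv:1305.2245.

\bibitem{te16} P. J. Thomas and A. W. Eckford, ``Capacity of a simple intercellular signal transduction channel,'' {\em IEEE Trans. Inf. Theory}, vol. 62, no. 12, pp. 7358--7382, 2016.

\bibitem{te16b} P. J. Thomas and A. W. Eckford, ``Shannon capacity of signal transduction for multiple independent receptors,'' in {\em Proc. IEEE ISIT}, 2016. arXiv:1604.03508.

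\bibitem{et18} A. W. Eckford and P. J. Thomas, ``The channel capacity of channelrhodopsin and other intensity-driven signal transduction receptors,'' {\em IEEE Trans. Mol. Biol. Multi-Scale Commun.}, vol. 4, no. 1, pp. 27--38, 2018.

\bibitem{cb05} J. Chen and T. Berger, ``The capacity of finite-state Markov channels with feedback,'' {\em IEEE Trans. Inf. Theory}, vol. 51, no. 3, pp. 780--798, 2005.

\bibitem{paw14} H. H. Permuter, H. Asnani, and T. Weissman, ``Capacity of a POST channel with and without feedback,'' {\em IEEE Trans. Inf. Theory}, vol. 60, no. 10, pp. 6041--6057, 2014.

\bibitem{zcw26} X. Zhang, J. Chen, and G. Wang, ``Feedback does not increase the capacity of approximately memoryless surjective POST channels,'' arXiv:2603.08886, 2026.

\bibitem{var26} L. R. Varshney, ``Inverse design of finite-state channels by dynamic measure matching,'' arXiv:2611.02400, 2026.

\bibitem{kab78} Yu. M. Kabanov, ``The capacity of a channel of the Poisson type,'' {\em Theory Probab. Appl.}, vol. 23, 1978.

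\bibitem{dav80} M. H. A. Davis, ``Capacity and cutoff rate for Poisson-type channels,'' {\em IEEE Trans. Inf. Theory}, vol. 26, no. 6, 1980.

\bibitem{frey91} M. R. Frey, ``Information capacity of the Poisson channel,'' {\em IEEE Trans. Inf. Theory}, vol. 37, no. 2, 1991.

\bibitem{jgwx19} Z. Jiang, C. Gong, G. Wang, and Z. Xu, ``On the achievable rate and capacity for a sample-based practical photon-counting receiver,'' arXiv:1901.06218, 2019.

\bibitem{ross78} S. M. Ross, ``Average delay in queues with non-stationary Poisson arrivals,'' {\em J. Appl. Probab.}, vol. 15, 1978.

\bibitem{fr78} S. Fond and S. M. Ross, ``A heterogeneous arrival and service queueing loss model,'' {\em Naval Res. Logist. Quart.}, vol. 25, 1978.

\bibitem{sams19} M. Sadeghi, M. Ali Al-Radhawi, M. Margaliot, and E. D. Sontag, ``No switching policy is optimal for a positive linear system with a bottleneck entrance,'' {\em IEEE Control Syst. Lett.}, vol. 3, 2019.

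\bibitem{hey82} D. P. Heyman, ``On Ross's conjectures about queues with non-stationary Poisson arrivals,'' {\em J. Appl. Probab.}, vol. 19, 1982.

\bibitem{mas90} J. L. Massey, ``Causality, feedback and directed information,'' in {\em Proc. Int. Symp. Inf. Theory Appl.}, 1990.

\bibitem{kk87} S. Kijima and H. Kijima, ``Statistical analysis of channel current from a membrane patch I. Some stochastic properties of ion channels or molecular systems in equilibrium,'' {\em J. Theor. Biol.}, vol. 128, 1987.

\end{thebibliography}

\end{document}
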